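\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Oracle Properties of the DPD Adaptive LASSO-LSA Estimator: A Short Proof by Comparison with the Preliminary Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-effect models for panel data often have to be fitted in the presence of outliers and irrelevant covariates. Goswami and Mondal handle both by adding an Adaptive LASSO penalty to a least squares approximation (LSA) of the density power divergence (DPD). Their main theorem asserts that the resulting estimator has the oracle properties. We give a simpler proof. At the preliminary estimator the penalized criterion equals $k\lambda$, the number of fixed effects times the penalty parameter. This fact and the Cauchy--Schwarz inequality show that a covariate with a small preliminary coefficient cannot be selected. Selection consistency follows at once, and asymptotic normality is read from one linear equation. No prior convergence rate for the penalized estimator, limit theorem for minimizers, or auxiliary optimization problem is needed. The required facts about the preliminary estimator are also proved.
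\end{abstract}

\section{Introduction}

Panel data follow the same individuals over time, and linear mixed-effect models \cite{LW} are a standard description of the dependence this creates. Likelihood fits of these models are easily distorted by outliers. The density power divergence (DPD) of Basu et al.\ \cite{BHHJ} gives a robust replacement, which was carried over to non-homogeneous observations by Ghosh and Basu \cite{GB} and to linear mixed models by Saraceno et al.\ \cite{SGBA}.

When some covariates are irrelevant, one also asks for the oracle properties of Fan and Li \cite{FL}: the irrelevant covariates should be removed, and the other parameters estimated as well as if the right model were known. Zou \cite{Zou} achieved this with the Adaptive LASSO, and Wang and Leng \cite{WL} showed that the loss may first be replaced by a least squares approximation (LSA). Goswami and Mondal \cite{GM} apply these ideas to the DPD in panel data models. Their Theorem 1, the oracle theorem for this estimator, is our subject.

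Theorems of this kind are usually proved in one of three ways. The first, taken in \cite{Zou,GM}, finds the limit of a rescaled criterion, which may be infinite, and passes to the limit of its minimizers. The second is the witness method \cite{ZY,Wai}, which solves the problem restricted to the true model and then verifies that this solution is the unique unrestricted one. The third is the most direct. It appears in \cite{WL}, in Suzuki and Yoshida \cite[Theorems 1--3]{SY}, and in a very compact form in Ghosh, Gupta and Ghosh \cite[Theorem 5.1 and Proposition 5.2]{GGG}. It starts by proving that the penalized estimator $\hat\theta$ is $\sqrt n$-consistent. For this one expands the criterion about the true parameter, splits the penalty along the true support, bounds the active part, and solves a quadratic inequality with the help of a least eigenvalue. The rate is then used to exclude the null coefficients, and finally the active ones are expanded.

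The contribution of this paper is to remove the rate argument, which is the main step of that proof. We evaluate the criterion $Q$ at the preliminary estimator $\tilde\theta$. There the quadratic part vanishes and each weight cancels its coefficient, so $Q(\tilde\theta)=k\lambda$. If $M$ is the matrix of the quadratic part and the $j$th covariate is selected, then
\[
\frac{\lambda^2}{\tilde\beta_j^{\,2}}=[M(\hat\theta-\tilde\theta)]_j^2\le 2M_{jj}\,Q(\hat\theta)\le 2M_{jj}\,Q(\tilde\theta)=2k\lambda M_{jj}.
\]
This line involves neither the true parameter nor its support, and it inverts no matrix. For a null coefficient $\tilde\beta_j^{\,2}=O_p(1/n)$, so selection is ruled out as soon as $n\lambda\to\infty$. The $\sqrt n$-consistency of $\hat\theta$, which is Lemma 1 of \cite{GM}, becomes a consequence of the theorem.

The closest earlier work is that of Amann and Schneider \cite{AS}. In linear regression, their Lemma 1 already bounds $(\hat\theta-\tilde\theta)^\top M(\hat\theta-\tilde\theta)$ by a multiple of $\lambda$, with a better constant than ours, through a case analysis of the optimality conditions. They apply it to uniform rates and confidence regions, while their selection theorem goes through a rate about the true parameter \cite[Proposition 3 and Theorem 6]{AS}. Certifying a zero coefficient by an a priori bound on the gradient is the principle of safe screening \cite{EVR}. For orthogonal designs, the threshold of order $\sqrt\lambda$ is visible in the closed form of the estimator \cite{PS}. What we add is the observation that the single value $Q(\tilde\theta)$ gives a screening rule strong enough for the whole oracle theorem.

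Sections \ref{s2}--\ref{s4} define the model, the preliminary estimator and the penalized estimator. Section \ref{s5} gives the conditions and results, and Section \ref{s6} concludes. The proofs are in the appendices.

\section{Model Description}\label{s2}

Each of $n$ independent individuals is observed at $m$ times. The responses of individual $i$ form the vector
\[
y_i=x_i\beta+z_i\alpha_i+u_i\in\mathbb R^m,
\]
where $x_i\in\mathbb R^{m\times k}$ and $z_i\in\mathbb R^{m\times p}$ hold the covariates, and $\alpha_i\sim N(0,\Sigma_\alpha)$ and $u_i\sim N(0,\sigma_u^2I_m)$ are independent. The parameter is
\[
\theta=(\beta^\top,\vech(\Sigma_\alpha)^\top,\sigma_u^2)^\top\in\Theta\subseteq\mathbb R^d,\qquad d=k+p(p+1)/2+1.
\]
We work conditionally on the sequence of covariates. Thus $y_i$ has the normal density $f_{i\theta}$ with mean $x_i\beta$ and covariance matrix
\[
\Omega_i(\theta)=z_i\Sigma_\alpha z_i^\top+\sigma_u^2I_m .
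\]
The data are generated at $\theta_0$, and $m,k,p$ stay fixed as $n\to\infty$.

\section{Minimum Density Power Divergence Estimator}\label{s3}

Fix $\gamma>0$. The DPD criterion is
\[
H_n(\theta)=\sum_{i=1}^nW_i(\theta),\qquad
W_i(\theta)=\int f_{i\theta}^{1+\gamma}(y)\,dy-\Bigl(1+\frac1\gamma\Bigr)f_{i\theta}^{\gamma}(y_i).
\]
The preliminary estimator $\tilde\theta$, with fixed-effect part $\tilde\beta$, is the minimum DPD estimator, obtained from the equation $\nabla H_n(\tilde\theta)=0$. The LSA keeps the quadratic term in the expansion of $H_n/n$ about $\tilde\theta$:
\[
H_A(\theta)=\tfrac12(\theta-\tilde\theta)^\top M(\theta-\tilde\theta),\qquad M=n^{-1}\nabla^2H_n(\tilde\theta).
\]

\section{Variable Selection with Adaptive LASSO Penalty}\label{s4}

For $\lambda=\lambda_n>0$ and $\delta_n>0$, the DPD Adaptive LASSO-LSA estimator $\hat\theta$ of \cite{GM} minimizes
\begin{equation}\label{Q}
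Q(\theta)=H_A(\theta)+\lambda\sum_{j=1}^kw_j|\beta_j|,\qquad
w_j=\frac1{|\tilde\beta_j|+\delta_nI(\tilde\beta_j=0)} .
\end{equation}
The variance components carry no penalty, and we set $w_j=0$ for $k<j\le d$.

When $M$ is positive definite, which will happen with probability tending to one, $Q$ has a unique minimizer over $\mathbb R^d$. We take this as $\hat\theta$, and define $\hat\theta$ arbitrarily otherwise. Minimizing over $\Theta$ gives the same theorem: our $\hat\theta$ turns out to converge to the interior point $\theta_0$, so the two minimizers agree with probability tending to one.

\section{Asymptotic Properties}\label{s5}

Order the covariates so that $\beta_{j0}\ne0$ exactly for $j\le r$. Let $\theta_2=(\beta_{r+1},\dots,\beta_k)^\top$, and let $\theta_1$ collect the other coordinates of $\theta$, including the variance components. Their true values are $\theta_{20}=0$ and $\theta_{10}$. The subscript $1$ on a $d$-vector or a $d\times d$ matrix denotes the block belonging to $\theta_1$. We use the following conditions.

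\begin{itemize}
\item[C1)] The point $\theta_0$ is interior to $\Theta$, and $\tilde\theta$ is a consistent root: $\tilde\theta\xrightarrow{p}\theta_0$ and $P(\nabla H_n(\tilde\theta)=0)\to1$.
\item[C2)] The following limits exist and are positive definite:
\[
A=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\Cov\bigl(\nabla W_i(\theta_0)\bigr),\qquad
B=\lim_{n\to\infty}\frac1n\sum_{i=1}^nE\,\nabla^2W_i(\theta_0).
\]
\item[C3)] On a fixed ball about $\theta_0$, the third partial derivatives of $W_i$ are bounded in absolute value by a random variable $S_i$, with $\sum_{i\le n}S_i=O_p(n)$.
\item[C4)] $\sqrt n\,\lambda\to0$ and $n\lambda\to\infty$.
\end{itemize}

All four belong to the setting of \cite{GM}. Condition C1 combines their R2 with their requirement that the preliminary estimator be consistent; Appendix A also shows that such a root exists. Condition C2 is assumed alongside their equations (15) and (16). They omit a factor $(1+\gamma)^2$ from $A$ and a factor $1+\gamma$ from $B$, and these cancel in the theorem. Condition C3 is their R5, in the form used after their equation (A.4). The revised version \cite{GM2} makes the uniformity in $i$ explicit by requiring $\sup_iES_i^2<\infty$, which implies C3. Condition C4 is their R6. Their other conditions hold automatically in this Gaussian model with fixed $\theta_0$.

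The first result concerns only the unpenalized estimator. It is of a classical type (compare \cite{GB}), and any proof of the oracle theorem starts from facts of this kind. We prove it to keep the paper self-contained.

\begin{lemma}[The preliminary estimator]\label{lem}
Under C1--C3,
\[
M\xrightarrow{p}B\qquad\text{and}\qquad\sqrt n(\tilde\theta-\theta_0)\xrightarrow{d}N(0,B^{-1}AB^{-1}).
\]
\end{lemma}

The next result is the main theorem of \cite{GM}.

\begin{theorem}[Oracle properties]\label{thm}
Under C1--C4, the minimizer $\hat\theta$ of \eqref{Q} has the following properties.
\begin{enumerate}
\item[a)] \textbf{Asymptotic normality.} $\sqrt n(\hat\theta_1-\theta_{10})\xrightarrow{d}N(0,B_1^{-1}A_1B_1^{-1})$.
\item[b)] \textbf{Selection consistency.} $P(\hat\theta_2=0)\to1$.
\end{enumerate}
\end{theorem}

Together the two parts give $\|\hat\theta-\theta_0\|=O_p(n^{-1/2})$, and they show that the selected set is exactly $\{1,\dots,r\}$ with probability tending to one. Each half of C4 is used once in the proof: $n\lambda\to\infty$ gives b), and then $\sqrt n\lambda\to0$ gives a).

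The revised version \cite{GM2} squares the weights and allows unpenalized fixed effects, such as an intercept. The same proof covers this variant. Theorem 5.2 of \cite{GM2} follows from the case $\kappa=2$ below, since C4 implies $n^{3/2}\lambda\to\infty$.

\begin{corollary}[Other powers in the weights]\label{cor}
Let $\kappa\ge1$ and $\mathcal J\subseteq\{1,\dots,k\}$. Put $w_j=|\tilde\beta_j|^{-\kappa}$ for $j\in\mathcal J$, with any convention when $\tilde\beta_j=0$, and $w_j=0$ otherwise. Let $\theta_2$ consist of the null coefficients in $\mathcal J$, and $\theta_1$ of all other coordinates. If C1--C3 hold, $\sqrt n\lambda\to0$ and $n^{(1+\kappa)/2}\lambda\to\infty$, then both conclusions of Theorem \ref{thm} hold.
\end{corollary}

Lemma \ref{lem} is proved in Appendix A, Theorem \ref{thm} in Appendices B and C, and Corollary \ref{cor} in Appendix D.

\section{Conclusion}\label{s6}

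The oracle properties of the DPD Adaptive LASSO-LSA estimator follow from its first-order conditions and the inequality $Q(\hat\theta)\le Q(\tilde\theta)$. The panel model and the divergence enter only through Lemma \ref{lem}, so Appendices B--D apply to any loss for which that lemma holds. The shortcut relies on the weights being computed from the point at which the LSA is centered, as they are in \cite{GM,GM2}. For arbitrary weights, the rate argument of \cite{SY} remains the appropriate tool.

\section*{Appendix A: Proof of Lemma \ref{lem}}

We use the following case of the Lindeberg--Feller theorem \cite[Proposition 2.27]{vdV}. If $\xi_{n1},\dots,\xi_{nn}$ are independent centered random vectors with $\|\xi_{ni}\|\le\epsilon_n$ for constants $\epsilon_n\to0$, and $\sum_i\Cov(\xi_{ni})\to A$, then $\sum_i\xi_{ni}\xrightarrow{d}N(0,A)$. Matrix norms are Frobenius norms, and $C$ denotes constants independent of $i$ and $n$.

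\medskip\noindent\emph{Standardization.}
Write $\Omega_i=\Omega_i(\theta_0)$ and $e_i=\Omega_i^{-1/2}(y_i-x_i\beta_0)$, so that the $e_i$ are independent $N(0,I_m)$. For $\eta=(\mu,\vech V)$, let $\phi_\eta$ be the $N(\mu,I_m+V)$ density, and put
\[
\rho(\eta,e)=\int\phi_\eta^{1+\gamma}-(1+1/\gamma)\,\phi_\eta^\gamma(e).
\]
A change of variables gives
\[
W_i(\theta)=c_i\,\rho\bigl(L_i(\theta-\theta_0),e_i\bigr),\qquad c_i=(\det\Omega_i)^{-\gamma/2}\le\sigma_{u0}^{-m\gamma},\tag{A.1}
\]
where the linear map $L_i$ sends $\theta-\theta_0$ to the $\eta$ with
\[
\mu=\Omega_i^{-1/2}x_i(\beta-\beta_0),\qquad V=\Omega_i^{-1/2}\{\Omega_i(\theta)-\Omega_i\}\Omega_i^{-1/2}.
\]

As a function of $e$, each first or second $\eta$-derivative of $\rho$ is a constant plus a polynomial times $\phi_\eta^\gamma(e)$. It is therefore bounded, uniformly for $\eta$ near $0$. With $v_\eta=\nabla_\eta\log\phi_\eta$, differentiation under the integral gives
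\[
E\,\nabla\rho(\eta,e_i)=(1+\gamma)\int v_\eta\,\phi_\eta^\gamma\,(\phi_\eta-\phi_0).
\]
Hence $E\,\nabla\rho(0,e_i)=0$ and $E\,\nabla^2\rho(0,e_i)=J:=(1+\gamma)\int v_0v_0^\top\phi_0^{1+\gamma}$. The matrix $J$ is positive definite, because $\eta^\top v_0(e)=\mu^\top e+\frac12(e^\top Ve-\tr V)$ is a nonzero polynomial whenever $\eta\ne0$.

\medskip\noindent\emph{Limits at $\theta_0$.}
Let $b_i=\tr E\,\nabla^2W_i(\theta_0)=c_i\tr(L_i^\top JL_i)$. Then $c_i\|L_i\|^2\le Cb_i$, and the chain rule in (A.1) yields
\[
E\,\nabla W_i(\theta_0)=0,\qquad\|\nabla W_i(\theta_0)\|^2\le Cb_i,\qquad\|\nabla^2W_i(\theta_0)\|\le Cb_i .
\]
By C2 the averages $n^{-1}\sum_{i\le n}b_i$ converge. So $b_n=o(n)$, and hence $\max_{i\le n}b_i=o(n)$. The Lindeberg--Feller theorem therefore applies to $\xi_{ni}=n^{-1/2}\nabla W_i(\theta_0)$. Moreover, each entry of $n^{-1}\nabla^2H_n(\theta_0)$ has variance at most $Cn^{-2}\sum_{i\le n}b_i^2\to0$. Thus
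\[
n^{-1/2}\nabla H_n(\theta_0)\xrightarrow{d}N(0,A),\qquad n^{-1}\nabla^2H_n(\theta_0)\xrightarrow{p}B.\tag{A.2}
\]

\medskip\noindent\emph{Passage to $\tilde\theta$.}
The rest is Cram\'er's argument \cite{Cr}. By C1 and C3, the matrix $n^{-1}\nabla^2H_n$ varies by $O_p(\|\tilde\theta-\theta_0\|)=o_p(1)$ along the segment from $\theta_0$ to $\tilde\theta$. So its endpoint value $M$ and its average $\bar M$ over the segment both tend to $B$ in probability. With probability tending to one,
\[
0=n^{-1/2}\nabla H_n(\tilde\theta)=n^{-1/2}\nabla H_n(\theta_0)+\bar M\sqrt n(\tilde\theta-\theta_0).
\]
The lemma follows from (A.2) and Slutsky's theorem. \qed

\medskip\noindent\emph{Existence of the root in C1.}
The proof of (A.2) did not involve $\tilde\theta$. By (A.2), C3 and Taylor's formula, uniformly on the sphere $\|h\|=n^{-1/4}$,
\[
H_n(\theta_0+h)-H_n(\theta_0)=\tfrac n2\,h^\top Bh+o_p(\sqrt n).
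\]
The first term is at least a positive constant times $\sqrt n$. So, with probability tending to one, $H_n$ has a local minimizer within distance $n^{-1/4}$ of $\theta_0$.

\section*{Appendix B: Proof of Theorem \ref{thm}(b)}

By Lemma \ref{lem}, with probability tending to one, $M$ is positive definite and no $\tilde\beta_j$ vanishes. For $j>r$ this uses that the normal limit of $\sqrt n\tilde\beta_j$ has no atom at zero. We work on this event from now on. On it $w_j=1/|\tilde\beta_j|$ for $j\le k$, so $Q(\tilde\theta)=k\lambda$.

Put $g=\nabla H_A(\hat\theta)=M(\hat\theta-\tilde\theta)$. Since $\hat\theta$ minimizes $Q$ along each coordinate line,
\[
|g_j|\le\lambda w_j\quad(1\le j\le d),\qquad\text{with equality if the $j$th coordinate of $\hat\theta$ is nonzero.}\tag{B.1}
\]
Suppose $\hat\beta_j\ne0$. The Cauchy--Schwarz inequality for the inner product defined by $M$ gives
\[
(\lambda w_j)^2=g_j^2\le M_{jj}\,(\hat\theta-\tilde\theta)^\top M(\hat\theta-\tilde\theta)\le2M_{jj}\,Q(\hat\theta)\le2M_{jj}\,Q(\tilde\theta).\tag{B.2}
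\]
Substituting the values of $w_j$ and $Q(\tilde\theta)$, we get
\[
n\lambda\le2kM_{jj}\,(\sqrt n\,\tilde\beta_j)^2 .
\]
For $j>r$ the right side is $O_p(1)$ by Lemma \ref{lem}, while the left side tends to infinity. Hence $P(\hat\beta_j\ne0)\to0$ for each of these finitely many $j$. \qed

\section*{Appendix C: Proof of Theorem \ref{thm}(a)}

The weights belonging to $\theta_1$ are either zero or converge in probability to $1/|\beta_{j0}|<\infty$. So (B.1) gives $\sqrt n\,[g]_1=O_p(\sqrt n\lambda)=o_p(1)$ for the corresponding block of $g$. By part b), $\hat\theta_2=\theta_{20}$ with probability tending to one. The first block of the identity $M(\hat\theta-\theta_0)=M(\tilde\theta-\theta_0)+g$ then reads
\[
M_1\sqrt n(\hat\theta_1-\theta_{10})=\bigl[M\sqrt n(\tilde\theta-\theta_0)\bigr]_1+\sqrt n\,[g]_1 .
\]
By Lemma \ref{lem}, the right side converges in distribution to $N(0,A_1)$, and $M_1\xrightarrow{p}B_1$, which is positive definite. Slutsky's theorem completes the proof. \qed

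\section*{Appendix D: Proof of Corollary \ref{cor}}

Relations (B.1) and (B.2) hold for any nonnegative weights. The limit law in Lemma \ref{lem} is nondegenerate, so $1/|\tilde\beta_l|=O_p(\sqrt n)$ for every $l\le k$. Since $\kappa\ge1$, it follows that
\[
Q(\tilde\theta)=\lambda\sum_{l\in\mathcal J}|\tilde\beta_l|^{1-\kappa}=O_p\bigl(\lambda n^{(\kappa-1)/2}\bigr).
\]
If $j\in\mathcal J$ and $\beta_{j0}=0$, then by (B.2) the event $\hat\beta_j\ne0$ requires
\[
1\le2M_{jj}\,Q(\tilde\theta)\,|\tilde\beta_j|^{2\kappa}\lambda^{-2}=O_p\bigl(\lambda^{-1}n^{-(1+\kappa)/2}\bigr)=o_p(1).
\]
Its probability therefore tends to zero, which proves b). Appendix C then proves a), because the weights belonging to $\theta_1$ are still $O_p(1)$. \qed

\end{document}
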